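# Exact Recovery Limits of the Two-Stage FFAST Algorithm for Two Equal Bursts

Claude

*Autonomous unpublished manuscript*

***Abstract*— Janakiraman, Emmadi, Narayanan and Ramchandran conjectured that the two-stage FFAST algorithm, with coprime sub-sampling factors $P<Q$, recovers almost every two-burst spectrum having at most $P+Q-1$ non-zero coefficients. We show that for two bursts of equal length and almost all pairs $(P,Q)$, the opposite holds: at the conjectured limit, it is the fraction of recoverable spectra that vanishes. We first give a Euclid-like recursion for the exact largest recoverable burst length, valid for all coprime $P,Q$ and every placement. When $Q/P$ tends to any irrational number, we derive the limiting recovery probability, which falls continuously from one at sparsity $2P$ to zero at sparsity $P+Q$. For $Q=P+1$ we count the recoverable placements exactly. At the conjectured limit their fraction tends to $3/\pi^2$.**

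## I. Introduction

The Fast Fourier Aliasing-based Sparse Transform (FFAST) algorithm of Pawar and Ramchandran [2] computes a sparse Discrete Fourier Transform (DFT) by peeling aliased copies of the spectrum. With two stages and signal length $N=PQ$, where $P<Q$ are coprime, it uses at most $2(P+Q)$ samples. It can never peel more than $P+Q-1$ non-zero coefficients.

Janakiraman, Emmadi, Narayanan and Ramchandran [1] identified this decoder with the iterative decoder of a product code, and studied spectra made of contiguous bursts. They proved that a single burst attains the bound $K=P+Q-1$ on the number $K$ of coefficients. For two bursts their guarantee is a length of $P/2$ per burst. They simulated two equal bursts with $(P,Q)=(250,251)$, and conjectured that the fraction of unrecoverable two-burst patterns with $K\le P+Q-1$ tends to zero.

In this paper, we determine how far the guarantee for two equal bursts can be improved. There are three results.

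1. For all coprime $P,Q$ and every placement, the largest recoverable burst length is given by an exact recursion on four integers (Theorem 5).
2. If $Q/P$ tends to an irrational number, the recovery probability has a continuous limit as a function of $K/P$. The limit is below one as soon as $K/P$ exceeds $2$, and it equals zero at the conjectured threshold (Theorem 11). Consequently, for almost all pairs $(P,Q)$, almost no placement is recoverable at that threshold (Corollary 12).
3. If $Q=P+1$, the number of recoverable placements has a closed form at every burst length (Theorem 13). The recovery probability tends to one if and only if $P+Q-K\to\infty$, and it tends to $3/\pi^2$ at $K=P+Q-1$.

Some neighbouring questions are classical. The single-burst result is a form of the periodicity theorem of Fine and Wilf [3]. The *worst* placement of two disjoint bursts determines the burst-correcting capability of the Gilbert code generated by $(z^P+1)(z^Q+1)/(z+1)$, which was studied by Bahl and Chien [4] and determined by Arazi [5]. Our concern is with each individual placement and with typical ones. Block-sparse spectra can also be handled by different algorithms [6].

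Our proofs reduce decoding to a question about palindromes. Simpson [7] proved a related periodicity lemma for words with two palindromic periodicities, and Euclid-like reductions are standard for words with several periods [8]. Our recursion is an induction of Rauzy type, akin to Skripchenko's for symmetric interval identification systems [9]. Theorem 10 is analogous to the measure-zero theorem of Dynnikov, Hubert, Mercat, Paris-Romaskevich and Skripchenko reported in [10, Theorem 4.6]. A statement about almost all parameters does not apply at a prescribed ratio $Q/P$, so we give a direct proof for every irrational ratio. Section V uses the permutations introduced by Sós (see [11]).

## II. System Model

Let $P<Q$ be coprime and $N=PQ$. These are $P_2$ and $P_1$ in [1, Section V]. We regard the position $x\in\mathbb Z_N$ as an edge joining row $x\bmod P$ to column $x\bmod Q$. As in [1], we assume that singletons are detected without error. The decoder repeatedly removes an edge having an endpoint of degree one. It therefore succeeds exactly when the edges of the non-zero coefficients contain no cycle.

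Translating the support does not affect recovery, so the first burst may be placed at $0$.

*Definition 1:* Let $G(s,\ell)$ be the multigraph formed by the $2\ell$ edges of the bursts
$$A=\{0,\dots,\ell-1\},\qquad B=\{s,\dots,s+\ell-1\}.$$
Let $L(s)$ be the largest $\ell\ge0$ for which $G(s,\ell)$ is a forest. Let $R(\ell)$ be the fraction of offsets $s\in\mathbb Z_N$ with $L(s)\ge\ell$.

Overlapping bursts give parallel edges and count as failures. This convention concerns fewer than $2\ell$ of the $N$ offsets and affects none of our limits.

A forest on $P+Q$ vertices has at most $P+Q-1$ edges, so $2L(s)\le P+Q-1$. For equal bursts, the conjecture of [1] says that $R(\ell)\to1$ whenever $K=2\ell\le P+Q-1$.

## III. Connections between Two-Burst Decoding and Palindromes

### A. Four spaces of palindromes

We work with Laurent polynomials over $\mathbb F_2$ and write $\psi^{(m)}(z)=z^m\psi(1/z)$. For an integer interval $I=[x_0,x_1]$, put $\mu(I)=x_0+x_1$ and let $|I|$ be its number of points. For $p\ge1$ define
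$$V_m(I)=\{\psi:\ \operatorname{supp}\psi\subseteq I,\ \psi^{(m)}=\psi\},$$
$$U_{m,p}(I)=\{\psi:\ \operatorname{supp}\psi\subseteq I,\ 1+z^p\text{ divides }\psi+\psi^{(m)}\}.$$
The space $U_{m,p}(I)$ depends on $m$ only modulo $p$.

For $a\ge0$ and $\mu=\mu(I)$, the spaces $V_{\mu-a}(I)$ and $V_{\mu+a}(I)$ consist of the palindromes on the first and on the last $|I|-a$ positions of $I$, respectively. Each has dimension
$$\max\{0,\lceil(|I|-a)/2\rceil\}.\tag{1}$$
Also $V_m(I)\cap V_{m'}(I)=0$ for $m\ne m'$, since a common element satisfies $z^{m-m'}\psi=\psi$.

*Lemma 2:* If $m\le\mu(I)\le m+p$, then $U_{m,p}(I)=V_m(I)\oplus V_{m+p}(I)$.

*Proof:* Both summands lie in $U_{m,p}(I)$. Conversely, take $\psi\in U_{m,p}(I)$ and put
$$\chi=\psi+\psi^{(m)},\qquad \psi_2=\chi/(1+z^{-p}).$$
From $\chi^{(m)}=\chi$ we get $\psi_2^{(m)}=z^{-p}\psi_2$. Hence $\psi_2^{(m+p)}=\psi_2$ and $\psi_2+\psi_2^{(m)}=\chi$. It follows that $\psi_1=\psi+\psi_2$ satisfies $\psi_1^{(m)}=\psi_1$.

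If $\psi_2\neq0$, its highest exponent is that of $\chi$, which is at most $\max(x_1,m-x_0)=x_1$. By symmetry its lowest exponent is at least $m+p-x_1\ge x_0$. So $\psi_2$ and $\psi_1$ are supported in $I$. ■

*Definition 3:* A *state* is a quadruple $\sigma=(a,b;c,d)$ of non-negative numbers. For an integer state, $L(\sigma)$ is the largest $|I|$ for which the spaces
$$V_{\mu-a}(I),\quad V_{\mu-b}(I),\quad V_{\mu+c}(I),\quad V_{\mu+d}(I),\qquad \mu=\mu(I),\tag{2}$$
are independent, meaning that their sum is direct.

Independence depends only on $\sigma$ and $|I|$. Multiplication by $1+z$ turns a dependence on $[x_0,x_1]$ into one on $[x_0,x_1+1]$. So the spaces are independent exactly when $|I|\le L(\sigma)$.

Let $g(\sigma)$ be the sum of the three smallest coordinates of $\sigma$. The three corresponding dimensions in (1) add up to at least $(3|I|-g(\sigma))/2$. Independence requires this to be at most $|I|$, so
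$$L(\sigma)\le g(\sigma).\tag{3}$$

*Lemma 4:* With $u=s\bmod P$ and $v=s\bmod Q$, we have $L(s)=L(P-u,\,Q-v;\,u,\,v)$.

*Proof:* The binary cycle space of $G(s,\ell)$ consists of the pairs $(\psi,\psi')$, supported in $A$ and $B$, whose sum is divisible by both $1+z^P$ and $1+z^Q$.

Put $\nu=s+\ell-1$. The reflection $x\mapsto\nu-x$ exchanges $A$ and $B$ and induces a linear involution $\iota$ of the cycle space. If $y\ne0$ lies in that space, then either $y$ or $y+\iota y$ is a non-zero fixed vector. Fixed vectors have the form $(\psi,\psi^{(\nu)})$. Thus $G(s,\ell)$ has a cycle if and only if
$$U_{\nu,P}(A)\cap U_{\nu,Q}(A)\ne0.$$
With $\mu=\mu(A)$ we have $\nu=\mu+s$. By Lemma 2, these two spaces are $V_{\mu-(P-u)}(A)\oplus V_{\mu+u}(A)$ and $V_{\mu-(Q-v)}(A)\oplus V_{\mu+v}(A)$. ■

### B. The recursion

For a state $\sigma=(a,b;c,d)$ put
$$\beta=\min(a,b),\quad \gamma=\min(c,d),\quad h=\beta+\gamma,\quad e=|a-b|,\quad f=|c-d|.$$
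When $e,f>0$, define
$$T\sigma=(f-\beta',\ \gamma';\ \beta',\ e-\gamma'),\qquad \beta'=\beta\bmod f,\quad \gamma'=\gamma\bmod e.\tag{4}$$
The *size* $k=a+b+c+d$ equals $e+f+2h$, and $T\sigma$ has size $e+f=k-2h$.

*Theorem 5:* Let $\sigma$ be an integer state.

1. If $h=0$, then $L(\sigma)=0$.
2. If $a=b$ and $c\ne d$, then $L(\sigma)=a$. If $a\ne b$ and $c=d$, then $L(\sigma)=c$. If both equalities hold, then $L(\sigma)=\min(a,c)$.
3. In all other cases, $L(\sigma)=h+L(T\sigma)$.

The size decreases in case 3, so these rules and Lemma 4 compute $L(s)$ for every $P,Q,s$.

*Proof:* If $h=0$, the space $V_\mu(I)$ occurs twice in (2), and it is non-zero when $|I|\ge1$. If $a=b$, the first two spaces coincide, and they are non-zero exactly when $|I|>a$. The same applies to $c=d$, while two spaces with distinct indices are independent. This proves cases 1 and 2.

In case 3, the first two spaces are supported in $I_1=[x_0,x_1-\beta]$ and the last two in $I_2=[x_0+\gamma,x_1]$. If $|I|\le h$, these intervals are disjoint and the four spaces are independent.

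Suppose $|I|>h$. Since $\mu(I_1)=\mu-\beta$ and $\mu(I_2)=\mu+\gamma$, Lemma 2 gives
$$V_{\mu-a}(I)\oplus V_{\mu-b}(I)=U_{\mu-\beta,e}(I_1),\qquad V_{\mu+c}(I)\oplus V_{\mu+d}(I)=U_{\mu+\gamma,f}(I_2).$$
Put $I'=I_1\cap I_2$, so that $|I'|=|I|-h$ and $\mu':=\mu(I')=\mu+\gamma-\beta$. The spaces (2) are dependent if and only if
$$U_{\mu'-\gamma,e}(I')\cap U_{\mu'+\beta,f}(I')\ne0.$$
Applying Lemma 2 on $I'$, we obtain
$$U_{\mu'-\gamma,e}(I')=V_{\mu'-\gamma'}(I')\oplus V_{\mu'+e-\gamma'}(I'),$$
$$U_{\mu'+\beta,f}(I')=V_{\mu'-(f-\beta')}(I')\oplus V_{\mu'+\beta'}(I').$$
These are the four spaces of $T\sigma$ on $I'$. ■

*Example 6:* Let $P=5$ and $Q=8$. For $s=18$ the states are $(2,6;3,2)$, $(1,2;0,2)$, $(1,0;1,1)$, so $L(18)=4+1+1=6$. This attains $K=P+Q-1$. For $s=17$ they are $(3,7;2,1)$, $(1,1;0,3)$, so $L(17)=4+1=5$.

Two equal bursts can have total length exactly $P+Q-1$ only when $P+Q$ is odd. Lemma 4 already refutes the conjecture for all such pairs.

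*Corollary 7:* If $P+Q$ is odd and $2\ell=P+Q-1$, then $R(\ell)\le1/2$.

*Proof:* Let $\omega$ count the odd numbers among $\ell-P+u$, $\ell-u$, $\ell-Q+v$ and $\ell-v$. By (1), the four dimensions add up to at least $(2\ell-1+\omega)/2$, so independence forces $\omega\le1$. One of $P,Q$ is even. If $s\not\equiv\ell\pmod 2$, both numbers belonging to that modulus are odd. ■

## IV. Limit Law and Thresholds

### A. Real states

Call a real state *generic* if its coordinates are positive and linearly independent over $\mathbb Q$. The coordinates of $\sigma$ and $T\sigma$ generate the same group, so all iterates $\sigma_n=T^n\sigma$ of a generic state are defined and generic. A subscript $n$ denotes evaluation at $\sigma_n$. Put
$$k_\infty=\lim_n k_n,\qquad \lambda(\sigma)=\sum_{n\ge0}h_n=\frac{k_0-k_\infty}{2}.$$
We use the linear forms
$$X=(a+c)-(b+d),\qquad Y=(a+d)-(b+c).$$
They satisfy $\max(|X|,|Y|)=e+f$ and $\min(|X|,|Y|)=|e-f|$. Since $X(T\sigma)=f-e$, we have
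$$k_{n+1}=\max(|X_n|,|Y_n|),\qquad |X_{n+1}|=\min(|X_n|,|Y_n|).\tag{5}$$
A coordinate is *dominant* if it exceeds the sum of the other three. Its *excess* is then $k-2g$.

*Lemma 8:* Let $\sigma$ be generic.

1. We have $\liminf g_n=0$ and $k_\infty=\lim|X_n|$.
2. We have $k_\infty>0$ if and only if some $\sigma_n$ has a dominant coordinate. In that case $k_\infty$ equals its excess.
3. If $\sigma^{[j]}$ are integer states, $t_j\to\infty$ and $\sigma^{[j]}/t_j\to\sigma$, then $L(\sigma^{[j]})/t_j\to\lambda(\sigma)$.

*Proof:* 1) If $h_n<\min(e_n,f_n)$, then (4) gives $h_{n+1}=h_n$. Since $h_n>0$ and $\sum h_n<\infty$, infinitely many $n$ satisfy $\min(e_n,f_n)\le h_n$. For these $n$ we have $g_n\le3h_n$, which tends to zero. The sequence $|X_n|$ is non-increasing by (5), and $0\le k_n-|X_n|\le2g_n$. This gives the second assertion.

2) If $a$ or $b$ is dominant, its excess is $e-f-2\gamma>0$. Then $\gamma'=\gamma$, and the last coordinate of $T\sigma$ is dominant with the same excess. If $c$ or $d$ is dominant, its excess is $f-e-2\beta$, and the first coordinate of $T\sigma$ has that excess. So $k_n-2g_n$ stays constant once it is positive, and by part 1 this constant is $k_\infty$. Conversely, $k_n-2g_n\to k_\infty$ along a subsequence.

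3) The map $T$ is homogeneous, and it is continuous at generic states. For each fixed $n$, Theorem 5 and (3) therefore place every limit point of $L(\sigma^{[j]})/t_j$ between $\sum_{i<n}h_i$ and $\sum_{i<n}h_i+g_n$. Now use part 1. ■

The conjectured length corresponds to $\lambda=k_0/2$, that is, to $k_\infty=0$. We next show that this has probability zero.

### B. Slices and branches

Let $\mathbf r=(1,1,-1,-1)$. A *slice* is a non-empty bounded set obtained by intersecting the open positive orthant of $\mathbb R^4$ with a two-dimensional affine plane parallel to $\mathbf r$. A *fiber* is a non-empty intersection of that orthant with a line parallel to $\mathbf r$.

The quantities $k,X,Y,e,f,h$ are constant along such a line. The line meets the orthant exactly when
$$h=\tfrac12\big(k-\max(|X|,|Y|)\big)>0.$$
The fiber is then parametrized by $\gamma\in(0,h)$, or equally by $\beta=h-\gamma$.

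A *branch* of $T$ is the set of positive states with $\beta',\gamma'>0$ and with prescribed signs of $a-b$ and $c-d$ and prescribed quotients $\lfloor\beta/f\rfloor$ and $\lfloor\gamma/e\rfloor$. On a branch, $T$ is the restriction of an invertible linear map sending $\mathbf r$ to $-\mathbf r$. It maps the branch *onto* the open orthant. Indeed, any positive target determines $f,e,\beta',\gamma'$ through (4), and the branch data then determine its preimage.

An *$n$-cylinder* of a slice is a non-empty set of its points with prescribed first $n$ branches. Since $T$ does not increase the size, induction gives the following two properties.

- $T^n$ maps each $n$-cylinder affinely and bijectively onto a slice, and so carries uniform measure to uniform measure.
- $T^n$ maps each segment cut from the cylinder by a line parallel to $\mathbf r$ isometrically onto a whole fiber.

*Lemma 9:* Let $\Pi$ be a slice, and let $\Gamma$ be a non-empty set of the form $\Pi\cap\{|Y|<X\}$ or $\Pi\cap\{|Y|<-X\}$. For every $\varepsilon>0$, the points satisfying
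$$|X|<\varepsilon k\quad\text{and}\quad|Y|<\varepsilon|X|\tag{6}$$
occupy at most a fraction $24\varepsilon$ of $\Gamma$.

*Proof:* We treat the first form, the second being symmetric. Label the lines parallel to $\mathbf r$ in the plane of $\Pi$ by an affine coordinate $w$. Then $k,X,Y$ are affine in $w$, and $\Gamma$ is the union of the fibers over the bounded interval
$$J=\{w:\ |Y|<X<k\}.$$
Rescale $w$ so that $J$ has length one. Let $x>0$ be the maximum of $X$ on $\overline J$, attained at an endpoint $w_0$.

The slopes of $X$ and $Y$ have modulus at most $2x$. So does the slope of $k$, since otherwise $h$ would increase indefinitely in one direction and $\Pi$ would be unbounded. At $w_0$, one of the inequalities defining $J$ becomes an equality.

- If $|Y(w_0)|=x$, then (6) implies $|Y|<\varepsilon\max_{\overline J}|Y|$.
- If $k(w_0)=x$, then $k\le3x$ on $J$, and (6) implies $X<3\varepsilon\max_{\overline J}X$.

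An affine function on a unit interval is less than $\eta$ times its maximum modulus, in absolute value, on a set of length at most $4\eta$. Hence (6) confines $w$ to a set of length at most $12\varepsilon$. The fiber length $(k-X)/2$ is affine and positive on $J$, so it is at most twice its mean. ■

For $\rho>1$, consider the slice
$$\Pi_\rho=\{(1-u,\rho-v;u,v):\ 0<u<1,\ 0<v<\rho\}$$
with its uniform probability measure. If $\rho$ is irrational, almost every point of $\Pi_\rho$ is generic.

*Theorem 10:* For every irrational $\rho>1$, we have $k_\infty>0$ almost everywhere on $\Pi_\rho$.

*Proof:* Let $Z$ be the set of generic points with $k_\infty=0$, and put $q_n=|X_n|/k_n$.

*Step 1: $q_n\to0$ almost everywhere on $Z$.* Fix a fiber of $\Pi_\rho$ containing a generic point. All but countably many of its points are then generic. For a generic $\sigma$ in it, let $S_n$ be the segment of this fiber lying in the $n$-cylinder of $\sigma$. Then $T^n$ maps $S_n$ isometrically onto the fiber through $\sigma_n$, whose length $h_n$ tends to zero.

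Suppose $e_n>f_n$. By (4), the points of the image fiber with $\gamma\bmod e_n<(e_n-f_n)/2$ have a dominant coordinate after one more step. They form an initial part of each period of $\gamma$. They therefore occupy a fraction of $(0,h_n)$ that is at least
$$\frac{e_n-f_n}{2e_n}\ \ge\ \frac{e_n-f_n}{2(e_n+f_n)}=\frac{q_{n+1}}2.$$
If $f_n>e_n$, the same argument applies with $\beta$ in place of $\gamma$. By Lemma 8, at least a fraction $q_{n+1}/2$ of $S_n$ lies outside $Z$. The Lebesgue density theorem on each fiber, followed by Fubini's theorem, proves the claim.

*Step 2: every point of $Z$ has infinitely many switches.* Here $n$ is called a *switch* if $|Y_n|<|X_n|$. If there were only finitely many switches, (5) would make $|X_n|$ eventually constant. The constant is positive by genericity, so $k_\infty>0$.

*Step 3: conclusion.* At a switch $n$ we have $q_{n+1}=|Y_n|/|X_n|$. Let $E_j$ be the event that a $j$-th switch exists, at some time $n$, and that $q_n<\varepsilon$ and $q_{n+1}<\varepsilon$.

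Since $X^2-Y^2=4(a-b)(c-d)$, an $n$-cylinder determines which of the times $0,\dots,n-1$ are switches. Up to a null set, the event that a $j$-th switch exists is thus a countable disjoint union of pieces of cylinders. Each piece is mapped affinely, by the appropriate $T^n$, onto a set $\Gamma$ as in Lemma 9. That lemma gives $\Pr(E_j)\le24\varepsilon$ for every $j$.

By Steps 1 and 2, almost every point of $Z$ belongs to $E_j$ for all large $j$. Fatou's lemma gives $\Pr(Z)\le24\varepsilon$, and $\varepsilon$ is arbitrary. ■

### C. The recovery probability

Put $\kappa^*=(1+\rho)/2$ and $F_\rho(\kappa)=\Pr(\lambda(\sigma)>\kappa)$, where $\sigma$ is uniform on $\Pi_\rho$.

*Theorem 11:* Let $\rho>1$ be irrational. If $P\to\infty$, $Q/P\to\rho$ and $\ell/P\to\kappa$, then $R(\ell)\to F_\rho(\kappa)$. The function $F_\rho$ is continuous. It equals $1$ for $\kappa\le1$ and $0$ for $\kappa\ge\kappa^*$, and
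$$\frac{2(\kappa^*-\kappa)}{\rho}\ \le\ F_\rho(\kappa)\ \le\ 1-\frac{2(\kappa-1)}{\rho}\qquad(1\le\kappa\le\kappa^*).\tag{7}$$
In particular, $R(\ell)\to0$ whenever $2\ell/(P+Q)\to1$.

*Proof:* Given a uniform point $\sigma=(1-u,\rho-v;u,v)$ of $\Pi_\rho$, choose $s$ with residues $\lfloor Pu\rfloor$ modulo $P$ and $\lfloor Qv/\rho\rfloor$ modulo $Q$. By the Chinese remainder theorem, $s$ is uniform on $\mathbb Z_N$. Lemmas 4 and 8 give $L(s)/P\to\lambda(\sigma)=\kappa^*-k_\infty/2$ almost surely.

By Theorem 10 and Lemma 8, $k_\infty$ is almost surely the excess of a coordinate of some $\sigma_n$. On a given $n$-cylinder, each such excess is an affine function with derivative $\pm2$ along $\mathbf r$, so its level sets are null. There are countably many cylinders, so $\lambda$ has no atoms. This proves the continuity of $F_\rho$ and the convergence of $R(\ell)$.

Theorem 10 gives $\lambda<\kappa^*$ almost surely. Since $k_\infty\le|X_0|=\rho-1$, we also have $\lambda\ge1$.

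Lemma 8 gives $k_\infty\ge k_0-2g_0$, and hence $\lambda\le g_0\le1+\min(v,\rho-v)$. This proves the upper bound in (7).

For the lower bound, use
$$k_\infty\le|X_1|\le|Y_0|=|2(v-u)-(\rho-1)|.$$
The density of $v-u$ is $1/\rho$ on $[0,\rho-1]$. So $|Y_0|<2(\kappa^*-\kappa)$ has probability $2(\kappa^*-\kappa)/\rho$, and this event implies $\lambda>\kappa$. ■

The simulations in [1] measure the average fraction of unrecovered coefficients. For $\kappa>1$ this also stays bounded away from zero. Indeed, if $\ell>L(s)$, a cycle of $G(s,L(s)+1)$ has $\ell-L(s)$ translates in $G(s,\ell)$. These leave at least $\ell-L(s)$ coefficients unrecovered. By (7), this is a positive fraction of $\ell$ with probability bounded away from zero.

*Corollary 12:* For every $\varepsilon>0$, only $o(M^2)$ coprime pairs $P<Q\le M$ satisfy
$$R\big(\lfloor(P+Q-1)/2\rfloor\big)\ge\varepsilon.$$

*Proof:* Call such pairs exceptional, and fix $C>1$. The limits in $[1,C]$ of $Q/P$, along exceptional pairs with $P\to\infty$, form a compact set. By Theorem 11 this set contains only rationals. It can therefore be covered by finitely many open intervals of total length less than $1/C$.

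All but finitely many exceptional pairs with $Q\le CP$ have their ratio in this cover. There are at most $M^2/C+O(M)$ such pairs with $Q\le M$. At most $M^2/C$ further pairs have $CP<Q\le M$. Let $M\to\infty$ and then $C\to\infty$. ■

## V. Consecutive Component Lengths

Now let $Q=P+1$, as in the simulations of [1]. Write $\Phi(y)=\sum_{n\le y}\varphi(n)$, where $\varphi$ is Euler's function. For real $\theta$, put
$$s(\theta)=\sum_{i=1}^P\big(\lfloor i\theta\rfloor+\lceil i\theta\rceil\big).$$
This function is non-decreasing and satisfies $s(\theta+1)=s(\theta)+N$. It jumps only at reduced fractions $r/n$ with $n\le P$. Its one-sided limits there are $s(r/n)\pm m$, where $m=\lfloor P/n\rfloor$. Hence the integer intervals $[s(r/n)-m,\ s(r/n)+m)$, for these fractions in $[0,1)$, partition $\mathbb Z_N$.

*Theorem 13:* Let $Q=P+1$. For every reduced $r/n$ with $n\le P$, and $m=\lfloor P/n\rfloor$,
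$$L\big(s(r/n)+t\big)=P-m+|t|\qquad(|t|\le m).\tag{8}$$
Consequently, for $0\le j\le P$,
$$R(P-j)=\frac1N\left[\,2\sum_{i=1}^j\Phi\!\left(\frac Pi\right)+\Phi\!\left(\frac P{j+1}\right)\right].\tag{9}$$

*Proof:* The graph $G(s+1,\ell)$ is contained in $G(s,\ell+1)$, and a translate of $G(s,\ell)$ is contained in $G(s+1,\ell+1)$. Thus $|L(s+1)-L(s)|\le1$. To obtain (8), it is then enough to prove

- (a) $L(s(\theta))=P$ for irrational $\theta$, and
- (b) $L(s(r/n))\le P-m$.

(a) Write $\{\cdot\}$ for the fractional part. For $1\le t\le P$, let $x_t$ be the number of $i\in[1,P]$ with $\{i\theta\}<\{t\theta\}$. The $x_t$ enumerate $A=\{0,\dots,P-1\}$.

Put $S_j=\sum_{i=1}^j\lfloor i\theta\rfloor$. The indicator of $\{i\theta\}>\{t\theta\}$ equals $\lfloor t\theta\rfloor-\lfloor i\theta\rfloor-\lfloor(t-i)\theta\rfloor$. Summing over $i$ gives
$$x_t=t-1-P\lfloor t\theta\rfloor+S_P+S_{t-1}-S_{P-t}.$$
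Put $\nu=s(\theta)+P-1=2S_P+2P-1$. The numbers $y_t=\nu-x_t$ enumerate the burst $B$ with offset $s(\theta)$. Substitution yields
$$\begin{aligned}
x_t&\equiv y_{P+1-t}\pmod P&&(1\le t\le P),\\
x_t&\equiv y_{P-t}\pmod Q&&(1\le t<P),\\
x_P&\equiv\nu+1\pmod Q.
\end{aligned}\tag{10}$$
So consecutive edges in the list $x_P,y_1,x_{P-1},y_2,\dots,x_1,y_P$ share a vertex. The burst $A$ meets all rows and all columns except column $P$. That column is met by $y_P\equiv-1\pmod Q$. The graph is thus connected, with $2P$ edges on $2P+1$ vertices, and is a tree.

(b) Take an irrational $\theta$ slightly larger than $r/n$. Then $x_{in}=i-1$ for $1\le i\le m$, and $x_t\ge m$ when $n\nmid t$.

Put $y^*=\nu-P$. Since $x_n=0$, we have $y^*\equiv y_n\pmod P$. By (10), we also have $y^*\equiv x_P\pmod Q$. Hence the distinct edges
$$x_P,\ y_1,\ x_{P-1},\ \dots,\ y_{n-1},\ x_{P+1-n},\ y^*$$
form a closed trail.

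The only multiple of $n$ in $(P-n,P]$ is $mn$. So the $x$-edges of this trail lie in $[m-1,P-1]$, and the others lie in $[\nu-P,\nu-m]$. These are two bursts of length $P-m+1$ at offset $\nu-P-(m-1)=s(\theta)-m=s(r/n)$. This proves (b).

Finally, $\Phi(P/i)$ of the fractions in $[0,1)$ have $m\ge i$. By (8), the value $L=P$ therefore occurs $\Phi(P)$ times. For $i\ge1$, the value $P-i$ occurs twice for each fraction with $m>i$ and once for each fraction with $m=i$. That is $\Phi(P/i)+\Phi(P/(i+1))$ times in all. Summing gives (9). ■

Using the classical estimate $\Phi(y)\sim3y^2/\pi^2$, we obtain for each fixed $j$
$$\lim_{P\to\infty}R(P-j)=\frac3{\pi^2}\left[\,2\sum_{i=1}^j\frac1{i^2}+\frac1{(j+1)^2}\right].\tag{11}$$
The right side is less than one and tends to one as $j\to\infty$. Since $R$ is non-increasing, it follows that for $Q=P+1$ we have $R(\ell)\to1$ if and only if $P-\ell\to\infty$.

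## VI. Numerical Results and Remaining Cases

Table I evaluates (11). Its first column is the conjectured limit $K=P+Q-1$, where about $70\%$ of the placements fail.

TABLE I
LIMITING RECOVERY PROBABILITY FOR $Q=P+1$ AND $K=2(P-j)$

| $j$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\lim R(P-j)$ | 0.304 | 0.684 | 0.794 | 0.846 | 0.898 | 0.945 |

For $Q=P+1$ the transition has bounded width, which explains the sharp threshold seen in [1]. For an irrational limiting ratio, (7) shows that it occupies the whole range from $K=2P$ to $K=P+Q$.

We have not treated bursts of unequal length. Apart from $Q=P+1$, we have also not determined the limit of $R$ when $Q/P$ tends to a rational number. Theorem 5 and Corollary 7 still apply there. A natural next question is whether the recoverable fraction at the conjectured limit vanishes when $Q-P\to\infty$ with $Q-P=o(P)$.

## References

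[1] N. T. Janakiraman, S. Emmadi, K. Narayanan and K. Ramchandran, "Exploring connections between sparse Fourier transform computation and decoding of product codes," in *Proc. Allerton Conf.*, 2015.

[2] S. Pawar and K. Ramchandran, "Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity," arXiv:1305.0870, 2013.

[3] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[4] L. R. Bahl and R. T. Chien, "On Gilbert burst-error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[5] B. Arazi, "The optimal burst-error correcting capability of the codes generated by $f(x)=(x^p+1)(x^q+1)/(x+1)$," *Information and Control*, 1978.

[6] S. Bittens, R. Zhang and M. A. Iwen, "A deterministic sparse FFT for functions with structured Fourier sparsity," arXiv:1705.05256, 2017.

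[7] J. Simpson, "Palindromic periodicities," arXiv:2402.05381, 2024.

[8] Š. Holub, "On an algorithm for multiperiodic words," arXiv:1212.6609.

[9] A. Skripchenko, "Symmetric interval identification systems of order three," arXiv:1010.1820.

[10] O. Paris-Romaskevich, "Tiling billiards and Dynnikov's helicoid," arXiv:2102.10201, 2021.

[11] S. Bockting-Conrad, Y. Kashina, T. K. Petersen and B. E. Tenner, "Sós permutations," *Amer. Math. Monthly*, vol. 128, 2021.
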